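# Coherent Feedback Synthesis of the Kalman Structure of Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when feedback can make prescribed variables of a linear quantum system exactly free of noise. The controller may couple only to a given space of port variables, and the couplings to the environment are fixed. The necessary and sufficient condition is a system of linear equations, whose solutions split the commutation relations into two parts. When it is solvable, we construct a linear coherent controller with no additional noise channels and at most twice as many modes as the plant. When it is not, nonlinear and smoothly time-varying Markovian controllers also fail, in the sense that the relevant iterated commutators cannot all vanish. For linear controllers, we give exact conditions for an isolated decoherence-free subsystem and, allowing additional vacuum channels, for a closed loop with bounded second moments. For passive plants and controllers, the condition is a linear matrix inequality. The quantum condition is strictly stronger than the classical disturbance decoupling condition. The two coincide for quantum-mechanics-free subsystems and ideal back-action evasion, when stability is not required. If the variable to be protected is not prescribed, the existence problem is NP-hard.

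## I. Introduction

Zhang, Grivopoulos, Petersen and Gough [1] showed how the Kalman decomposition of a linear quantum system displays its decoherence-free subsystems (DFSs), quantum-nondemolition (QND) variables, quantum-mechanics-free subsystems (QMFSs) and back-action evasion (BAE) measurements; see also [2], [3]. They proposed, as a direction for future work, designing feedback that gives the closed loop a desired structure of this kind.

Several partial answers are available. Yamamoto [4] proved no-go theorems for linear measurement feedback and gave examples in which coherent feedback succeeds. Tsang and Caves [5], [6] cancelled back-action with negative-mass oscillators. DFSs have been designed for particular cavity networks [7], and Nguyen et al. [8] gave sufficient conditions for passive systems, which involve a constrained pole placement problem. Conditions under which a given network has dark modes appear in [9]. Dong, Liang and Zhang [10] recently gave sufficient conditions for engineering BAE measurements and QND variables.

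The closest work is that of Yokotera and Yamamoto [11]. They apply classical disturbance decoupling theory [12], [13] to BAE, and then impose physical realizability as nonlinear equations on the remaining parameters. They solve these equations for an opto-mechanical sensor. In classical mechanics, van der Schaft [14] showed how Lagrangian and coisotropic controlled invariant function groups can be made invariant by Hamiltonian feedback; see also [15].

To our knowledge, these works do not decide, for an arbitrary plant, whether a physically realizable controller of some order exists. The difficulty is that a controller cannot read a variable without acting back on the plant. The purpose of this paper is to settle this existence question and to construct the controller. We assume an exactly known plant with finitely many modes, fixed environment and probe couplings, and a given space of port variables. No controllability or genericity assumption is made on the plant. The results are as follows.

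1) Prescribed variables can be made noise-free if and only if certain linear equations for an alternating form are solvable. The condition is necessary even for the nonlinear and time-varying controllers of Definition 2.3. It is sufficient for a linear controller without additional noise (Theorem 4.1).

2) For linear controllers, variants of these equations characterize isolated DFSs (Theorem 4.2) and protection with bounded second moments (Theorem 4.3). The latter may use additional vacuum channels. The passive problem is a linear matrix inequality (Theorem 3.1).

3) For QMFSs and ideal BAE, without a stability requirement, the classical condition is already sufficient (Corollary 4.1). For general noise-free variables it is not (Example 5.1).

4) Deciding whether *some* nonzero plant variable can be made noise-free is NP-hard (Proposition 4.2).

Conditioned invariant subspaces and observer-based stabilization are taken from classical theory [12], [13]. Linear solvability conditions of a related kind occur in classical noninteracting control [16]. Adding channels to restore physical realizability is an idea of [17], and the passive construction is a Naimark dilation.

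Section II formulates the problem. Sections III and IV treat passive and general systems, respectively. Section V gives two applications, and Section VI concludes.

### Notation

1) All symplectic spaces are real and finite-dimensional, with form $\omega$. The symplectic complement of a subspace $X$ is $X^\omega$.

2) The adjoint $T^\sharp$ is defined by $\omega(Tv,v')=\omega(v,T^\sharp v')$. An operator is *Hamiltonian* if $T^\sharp=-T$, that is, if $\omega(T\cdot,\cdot)$ is symmetric.

3) An operator is *oscillatory* if it is diagonalizable over $\mathbb C$ with spectrum in $\imath\mathbb R$.

## II. Linear quantum systems and controllers

The plant has $n$ modes, with quadrature vector $\boldsymbol x$. Let $V=\mathbb R^{2n}$ and $\omega(v,v')=v^\top\mathbb J_nv'$, where $\mathbb J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. Write $\boldsymbol x(v)=v^\top\boldsymbol x$, so that $[\boldsymbol x(v),\boldsymbol x(v')]=\imath\omega(v,v')$.

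The Hamiltonian is $\boldsymbol H=\frac12\boldsymbol x^\top H\boldsymbol x$. There are $m$ fixed channels, with coupling operators $\boldsymbol L_j=(\boldsymbol x(c_j)+\imath\boldsymbol x(d_j))/\sqrt2$. The standard equations of motion [1] read

$$\dot{\boldsymbol x}(v)=\boldsymbol x(Fv+Dv)+\sum_j\big[\omega(v,c_j)\boldsymbol p_{\mathrm{in},j}-\omega(v,d_j)\boldsymbol q_{\mathrm{in},j}\big],\tag{1}$$

with outputs $\boldsymbol q_{\mathrm{out},j}=\boldsymbol q_{\mathrm{in},j}+\boldsymbol x(c_j)$ and $\boldsymbol p_{\mathrm{out},j}=\boldsymbol p_{\mathrm{in},j}+\boldsymbol x(d_j)$. Here

$$F=-H\mathbb J_n,\qquad Dv=\frac12\sum_j\big[\omega(v,c_j)d_j-\omega(v,d_j)c_j\big].\tag{2}$$

We have $F^\sharp=-F$ and $D^\sharp=D$. Conversely, every Hamiltonian $F$ comes from some $H$. Also, every $D=D^\sharp$ has the form (2) with $c_j,d_j\in\mathrm{Im}(D)$, as one sees by putting the alternating form $\omega(D\cdot,\cdot)$ in Darboux form.

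Let $W_0$ be the span of all the $c_j$ and $d_j$. Let $U\subset V$ be the space of *port variables*, and put $Z\triangleq U^\omega$.

**Definition 2.1.** A *linear controller* adds modes, enlarging $V$ to the symplectic direct sum $\hat V=V\oplus V_c$. It adds a time-independent quadratic Hamiltonian in the variables $\boldsymbol x(U\oplus V_c)$. It may also add channels, whose coupling vectors span a subspace $W_c\subset U\oplus V_c$. A linear controller that adds no channels is called *Hamiltonian*.

The closed loop has the form (1), with operators $\hat F$ and $\hat D$. Since $U\oplus V_c$ is the symplectic complement of $Z$ in $\hat V$, the attainable $\hat F$ are exactly the Hamiltonian operators satisfying

$$\hat Fz=Fz,\qquad z\in Z.\tag{3}$$

**Remark 2.1.** This model includes direct coupling and field-mediated feedback. Suppose that the plant has further channels $\boldsymbol y=C_u\boldsymbol x+\boldsymbol u$, available to the controller, where the rows of $C_u$ span $U$. Eliminating a well-posed loop through them gives a closed loop as in Definition 2.1 [18].

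Conversely, let $\boldsymbol y$ drive a linear quantum system with output $\boldsymbol u=S(\boldsymbol y+C_c\boldsymbol x_c)$. Take $S=(M-I)(M+I)^{-1}$ with $M$ Hamiltonian, so that $S$ is symplectic. The net contribution of the loop to $\dot{\boldsymbol x}$ is
$$-\tfrac12C_u^\sharp MC_u\boldsymbol x-\tfrac12C_u^\sharp(M-I)C_c\boldsymbol x_c.$$
Thus fields alone implement any Hamiltonian controller whose static part $M$ does not have the eigenvalue $-1$.

**Definition 2.2.** Let $P\subset V$ be a subspace. We consider three goals for the closed loop.

(a) $P$ is *noise-free*: no input appears in the evolution of $\boldsymbol x(p)$, for any $p\in P$.

(b) $P$ is a *noise-free QMFS*: in addition, these variables commute with one another at all pairs of times. Each is then a QND variable.

(c) Channels $1,\dots,r$ realize *ideal BAE*: the outputs $\boldsymbol q_{\mathrm{out},1},\dots,\boldsymbol q_{\mathrm{out},r}$ contain no inputs other than $\boldsymbol q_{\mathrm{in},1},\dots,\boldsymbol q_{\mathrm{in},r}$. In this case we set $P=\mathrm{span}\{c_1,\dots,c_r\}$.

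Goal (a) places $P$ in the uncontrollable part of the Kalman decomposition. If $P$ is symplectic, it then consists of decoherence-free modes in the sense of [1]. Such modes may still be driven by QND variables. We reserve the name *isolated DFS* for an $\hat F$-invariant symplectic subspace $N\subset(W_0+W_c)^\omega$. In that case $\hat V=N\oplus N^\omega$, and $N$ is a closed quantum system.

The three goals are instances of one problem.

**Lemma 2.1.** *For goals (a), (b) and (c), respectively, put*
$$W=W_0,\qquad W=W_0+P,\qquad W=P+\mathrm{span}\{c_j,d_j:j>r\}.$$
*A linear controller attains the goal if and only if $\omega(\hat F^kP,W+W_c)=0$ for all $k\ge0$.*

*Proof:* Let $X=(W+W_c)^\omega$. By (1), goals (a) and (c) say that $(\hat F+\hat D)^kP\subset X$ for all $k$. In both cases (2) gives $\hat DX\subset P$. Hence a subspace between $P$ and $X$ is invariant under $\hat F+\hat D$ if and only if it is invariant under $\hat F$. This proves these two cases.

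A noise-free variable evolves as $\boldsymbol x(e^{t\hat F}p)$. Goal (b) therefore adds exactly the condition $\omega(\hat F^kP,P)=0$. ∎

We next extend this condition to nonlinear controllers.

**Definition 2.3.** A *general controller* is a nonzero unital complex algebra $\mathfrak A$ containing the plant variables, together with a derivation $\delta$ of $\mathfrak A$ such that $\delta\boldsymbol x(z)=\boldsymbol x(Fz)$ for $z\in Z$. It *separates* $P$ from $W$ if

$$[\delta^k\boldsymbol x(p),\boldsymbol x(w)]=0,\qquad p\in P,\ w\in W,\ k\ge0.\tag{4}$$

The intended example is $\delta=\partial_t+\imath[\boldsymbol H+\boldsymbol H_c(t),\cdot\,]$. Here $\boldsymbol H_c(t)$ is a polynomial in the port variables and in operators of the controller, with smooth time-dependent coefficients. The controller may contain nonlinear oscillators and finite-level systems.

In a Markovian Heisenberg equation, the noise coefficients of an operator are its commutators with the coupling operators and their adjoints. When they vanish, the drift is given by $\delta$, and the same test applies to the drift. This leads to (4), the usual iterated-commutator condition for freedom from decoherence [19]. For general controllers we take (4) as the meaning of success. Channels belonging to the controller could only add further conditions.

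## III. Synthesis for passive linear quantum systems

Identify $V$ with $\mathbb C^n$, so that $\omega(v,v')=\mathrm{Im}(v^\dagger v')$. A passive plant has $\boldsymbol H=\boldsymbol a^\dagger\Omega\boldsymbol a$ and $F=\imath\Omega$, with $\Omega$ Hermitian. In this section $U$, $W_0$ and $P$ are complex subspaces, and so $Z=U^\perp$. A linear controller is *passive* if the closed loop is again passive. Its Hermitian matrix $\hat\Omega$ agrees with $\Omega$ on $Z$.

**Theorem 3.1.** *For a passive plant, a passive controller making $P$ noise-free exists if and only if there are Hermitian $n\times n$ matrices $E_1,E_2,G_1,G_2$ and a real number $\tau$ such that*

$$\begin{gathered}E_1+E_2=I,\qquad E_1W_0=0,\qquad E_2P=0,\\ (G_j-E_j\Omega)Z=0,\qquad \begin{bmatrix}E_j&G_j\\G_j&\tau I\end{bmatrix}\ge0,\qquad j=1,2.\end{gathered}\tag{5}$$

*The controller can then be chosen Hamiltonian, with at most $n-\dim_{\mathbb C}P-\dim_{\mathbb C}W_0$ modes, and with $P$ contained in an isolated DFS.*

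*Proof:* Given a controller, let $N_1$ be the smallest $\hat\Omega$-invariant subspace containing $P$, and let $N_2=N_1^\perp$. Then $N_2$ is invariant, and it contains $W_0$ by Lemma 2.1. Let $\alpha_j:\mathbb C^n\to N_j$ be the restrictions of the orthogonal projections. They satisfy $\hat\Omega\alpha_jz=\alpha_j\Omega z$ for $z\in Z$. Put
$$E_j=\alpha_j^\dagger\alpha_j,\qquad G_j=\alpha_j^\dagger\hat\Omega\alpha_j,\qquad\tau=\|\hat\Omega\|^2.$$
The equalities in (5) follow. The block matrix dominates the Gram matrix of $[\alpha_j\ \ \hat\Omega\alpha_j]$, so it is positive semidefinite.

Conversely, (5) implies $E_j\ge0$ and $\mathrm{Ker}(E_j)\subset\mathrm{Ker}(G_j)$. Hence $G_j=E_j^{1/2}\Omega_jE_j^{1/2}$ for a Hermitian operator $\Omega_j$ on $N_j\triangleq\mathrm{Im}(E_j)$. Since $E_j^{1/2}$ is injective on $N_j$, we obtain
$$\Omega_jE_j^{1/2}z=E_j^{1/2}\Omega z,\qquad z\in Z.$$
The map $v\mapsto(E_1^{1/2}v,E_2^{1/2}v)$ embeds $\mathbb C^n$ isometrically in $N_1\oplus N_2$. Take the orthogonal complement of its image as the controller space. Then $\hat\Omega=\Omega_1\oplus\Omega_2$ agrees with $\Omega$ on $Z$, while $P\subset N_1$ and $W_0\subset N_2$. The number of added modes is $\mathrm{rank}\,E_1+\mathrm{rank}\,E_2-n$, which gives the bound. ∎

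## IV. Synthesis for general linear quantum systems

In Section III the inner product was divided between a protected part and a noisy part. We now divide the symplectic form. Subsection IV-A solves the separation problem, Subsection IV-B adds stability, and Subsection IV-C treats special cases.

### A. Splitting the commutation relations

A subspace $\mathcal K\subset V$ is *conditioned invariant* for an operator $B$ if $B(\mathcal K\cap Z)\subset\mathcal K$. Unless another operator is named, $B=F$. Let $\mathcal S(X)$ be the smallest conditioned invariant subspace containing $X$. It is reached in at most $2n$ steps of the iteration $X\mapsto X+F(X\cap Z)$.

The classical disturbance decoupling condition [12], as used in [11], takes the form

$$\omega(\mathcal S(P),\mathcal S(W))=0.\tag{6}$$

Indeed, $\mathcal S(P)^\omega$ is the largest controlled invariant subspace in $P^\omega$. The quantum condition involves the following object.

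**Definition 4.1.** Let $\mathcal S\supset P+W$ be conditioned invariant. A *splitting form* on $\mathcal S$ is a real alternating bilinear form $\theta$ on $\mathcal S$ such that

$$\theta(p,v)=\omega(p,v),\qquad p\in\mathcal S(P),\ v\in\mathcal S,\tag{7}$$
$$\theta(w,v)=0,\qquad w\in\mathcal S(W),\ v\in\mathcal S,\tag{8}$$
$$\theta(Fz,z')+\theta(z,Fz')=0,\qquad z,z'\in\mathcal S\cap Z.\tag{9}$$

These are linear equations in at most $n(2n-1)$ unknowns. Eqs. (7) and (8) imply (6). The next three lemmas turn a splitting form into a controller.

**Lemma 4.1.** *Let $X,Y$ be subspaces of a finite-dimensional space $\mathcal E$. Let $g$ be a bilinear form on $X\times\mathcal E$ that is symmetric on $X\times X$. Let $h$ be a symmetric form on $Y$. If $g=h$ on $(X\cap Y)\times Y$, then some symmetric form on $\mathcal E$ extends both.*

*Proof:* Write $Y=(X\cap Y)\oplus Y'$ and $\mathcal E=X\oplus Y'\oplus\mathcal E'$. Use $g$ on $X\times\mathcal E$, its transpose on $\mathcal E\times X$, the form $h$ on $Y'\times Y'$, and zero on the remaining blocks. ∎

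**Lemma 4.2.** *Let $\mathcal K\subset\mathcal S$ be conditioned invariant subspaces. Let $\theta$ be an alternating form on $\mathcal S$ satisfying (9) and $\theta(\mathcal K,\mathcal S)=0$. Then there are a symplectic space $N$ of dimension $2\dim(\mathcal S/\mathcal K)-\mathrm{rank}\,\theta$, a Hamiltonian operator $F_N$ on $N$, and a linear map $\alpha:\mathcal S\to N$ with kernel $\mathcal K$, such that*

$$\omega(\alpha v,\alpha v')=\theta(v,v'),\qquad F_N\alpha z=\alpha Fz\tag{10}$$

*for $v,v'\in\mathcal S$ and $z\in\mathcal S\cap Z$.*

*Proof:* Adjoin to $(\mathcal S/\mathcal K,\theta)$ the dual of its radical. This gives $N$ and $\alpha$. The rule
$$g(\alpha z,y)=\omega(\alpha Fz,y),\qquad z\in\mathcal S\cap Z,\ y\in N,$$
is well defined because $\mathcal K$ is conditioned invariant. By (9), $g$ is symmetric on $\alpha(\mathcal S\cap Z)$. Lemma 4.1 with $Y=0$ extends it to a symmetric form, which we write as $\omega(F_N\cdot,\cdot)$. ∎

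**Lemma 4.3.** *Suppose that a splitting form exists on some conditioned invariant $\mathcal S\supset P+W$. Then a Hamiltonian controller with at most $2n-\dim\mathcal S(P)-\dim\mathcal S(W)$ modes separates $P$ from $W$. If $\mathcal S=V$, the closed loop is a direct sum of two $\omega$-orthogonal, $\hat F$-invariant symplectic subspaces $N\supset P$ and $R\supset W$.*

*Proof:* Apply Lemma 4.2 to $\theta$ with $\mathcal K=\mathcal S(W)$, obtaining $(N,F_N,\alpha)$. Apply it to $\rho\triangleq\omega|_{\mathcal S}-\theta$ with $\mathcal K=\mathcal S(P)$, obtaining $(R,F_R,\beta)$.

*Step 1: the closed-loop space.* Choose a complement $\mathcal C$ of $\mathcal S$ in $V$. Give
$$\hat V=\mathcal C^*\oplus N\oplus R\oplus\mathcal C$$
the symplectic form
$$\omega\big((\xi,a,b,c),(\xi',a',b',c')\big)=\xi(c')-\xi'(c)+\omega(a,a')+\omega(b,b').$$
For $v\in\mathcal S$ and $c\in\mathcal C$, define
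$$\iota(v+c)=\big(\omega(v+\tfrac12c,\cdot)|_{\mathcal C},\ \alpha v,\ \beta v,\ c\big).$$
The symplectic product of $\iota(v+c)$ and $\iota(v'+c')$ is
$$\omega(v+\tfrac12c,c')-\omega(v'+\tfrac12c',c)+\theta(v,v')+\rho(v,v')=\omega(v+c,v'+c').$$
Thus $\iota$ is a symplectic embedding. We take $V_c=\iota(V)^\omega$.

*Step 2: the closed-loop Hamiltonian.* Let $Y=\mathcal C^*\oplus N\oplus R$. Define $g$ on $\iota Z\times\hat V$ and $h$ on $Y\times Y$ by
$$g(\iota z,y)=\omega(\iota Fz,y),$$
$$h\big((\xi,a,b),(\xi',a',b')\big)=\omega(F_Na,a')+\omega(F_Rb,b').$$
We have $\iota Z\cap Y=\iota(Z\cap\mathcal S)$. If $z\in Z\cap\mathcal S$, then $Fz\in\mathcal S$. Hence, for $y=(\xi',a',b')\in Y$, Eq. (10) gives
$$g(\iota z,y)=\omega(\alpha Fz,a')+\omega(\beta Fz,b')=h(\iota z,y).$$
By Lemma 4.1, there is a common symmetric extension $\omega(\hat F\cdot,\cdot)$. The operator $\hat F$ is Hamiltonian and satisfies (3).

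The subspaces $\mathcal C^*\oplus N$ and $\mathcal C^*\oplus R$ are symplectic complements of each other, and $h$ vanishes on their product. Both are therefore $\hat F$-invariant. The first contains $\iota P$, since $\beta P=0$. The second contains $\iota W$, since $\alpha W=0$. This proves separation. If $\mathcal S=V$, then $\mathcal C=0$, which gives the last assertion.

*Step 3: the number of modes.* By Lemma 4.2,
$$\tfrac12\dim V_c=n+\dim\mathcal S-\dim\mathcal S(P)-\dim\mathcal S(W)-\tfrac12(\mathrm{rank}\,\theta+\mathrm{rank}\,\rho).$$
The bound follows from $\mathrm{rank}\,\theta+\mathrm{rank}\,\rho\ge\mathrm{rank}\,\omega|_{\mathcal S}\ge2\dim\mathcal S-2n$. ∎

**Remark 4.1.** For $W=W_0$, this closed loop has the zero pattern of the Kalman canonical form in [1]. The summands $\mathcal C^*,N,R,\mathcal C$ play the roles of $\boldsymbol p_h,\boldsymbol x_{\bar c\bar o},\boldsymbol x_{co},\boldsymbol q_h$, although they need not be minimal.

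We now prove the converse, for general controllers.

**Lemma 4.4.** *If a general controller separates $P$ from $W$, then there is a splitting form on $\mathcal S=\mathcal S(P+W)$.*

*Proof:* *Step 1: an operator-valued form.* Let $\mathfrak N$ be the real span of the $\delta^k\boldsymbol x(p)$, and let $\mathfrak R$ be the real span of the $\delta^k\boldsymbol x(w)$. Applying $\delta$ repeatedly to (4) gives $[\mathfrak N,\mathfrak R]=0$.

For any $\delta$-invariant real subspace of $\mathfrak A$, the vectors $v$ for which $\boldsymbol x(v)$ belongs to it form a conditioned invariant subspace. Consequently,
$$\boldsymbol x(\mathcal S(P))\subset\mathfrak N,\qquad\boldsymbol x(\mathcal S(W))\subset\mathfrak R,\qquad\boldsymbol x(\mathcal S)\subset\mathfrak N+\mathfrak R.$$
For $v\in\mathcal S$, write $\boldsymbol x(v)=\boldsymbol n_v+\boldsymbol r_v$ accordingly, and set
$$\Theta(v,v')=-\imath[\boldsymbol n_v,\boldsymbol n_{v'}]=-\imath[\boldsymbol x(v),\boldsymbol n_{v'}]=-\imath[\boldsymbol n_v,\boldsymbol x(v')].$$
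The last two expressions show that $\Theta$ does not depend on the decompositions. It is an $\mathfrak A$-valued alternating form satisfying (7) and (8). For $z,z'\in X\triangleq\mathcal S\cap Z$, we have $\boldsymbol x(Fz)=\delta\boldsymbol n_z+\delta\boldsymbol r_z$, and so

$$\delta\Theta(z,z')=\Theta(Fz,z')+\Theta(z,Fz').\tag{11}$$

It remains to remove the left-hand side of (11).

Apply to $\Theta$ any real-linear functional on $\mathfrak A$ that takes $1$ to $1$. This gives a real form $\theta_0$ satisfying (7) and (8). The difference $\Xi=\Theta-\theta_0$ descends to
$$Y=\mathcal S/(\mathcal S(P)+\mathcal S(W)).$$
Let $e,f:X\to Y$ be induced by the identity and by $F$. Define a linear map $\Phi(\lambda)$, from alternating forms on $Y$ to alternating forms on $X$, by
$$(\Phi(\lambda)\xi)(z,z')=\lambda\xi(ez,ez')-\xi(fz,ez')-\xi(ez,fz').$$
Then (11) becomes

$$\Phi(\delta)\Xi=\gamma\cdot1,\qquad\gamma(z,z')\triangleq\theta_0(Fz,z')+\theta_0(z,Fz').\tag{12}$$

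If $\Phi(0)\xi=\gamma$ has a real solution, then $\theta_0+\xi$ is a splitting form.

*Step 2: the rank of $\Phi(\lambda)$ is constant.* We first show that $f-\mu e$ is surjective, after complexification, for every $\mu\in\mathbb C$. Let $\phi:\mathcal S\to\mathbb C$ be real-linear, vanish on $\mathcal S(P)+\mathcal S(W)$, and satisfy $\phi(Fz)=\mu\phi(z)$ on $X$. Its kernel is conditioned invariant and contains $P+W$. The minimality of $\mathcal S$ forces $\phi=0$, which proves surjectivity.

Thus the pencil $se-f$ has no finite elementary divisors. By Kronecker's theorem [20, Ch. XII], a real pencil is determined, up to constant invertible left and right factors, by its minimal indices and its finite and infinite elementary divisors. A real translation of $s$ preserves the minimal indices and the infinite elementary divisors. The pairs $(e,f)$ and $(e,f-\frac\lambda2e)$ are therefore equivalent for every real $\lambda$.

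Replacing $f$ by $f-\frac\lambda2e$ changes $\Phi(0)$ into $\Phi(\lambda)$. Hence these two maps have the same rank.

*Step 3: a constant solution.* Regard $\Phi(\lambda)$ as a polynomial matrix. Let the rows of $K(\lambda)$ be a basis of its left kernel over $\mathbb R[\lambda]$. This kernel is a direct summand, so the rows of $K(0)$ are independent. By Step 2, they span the left kernel of $\Phi(0)$. Since $\delta1=0$, Eq. (12) gives
$$0=K(\delta)\Phi(\delta)\Xi=K(\delta)(\gamma\cdot1)=K(0)\gamma\cdot1.$$
Therefore $\gamma\in\mathrm{Im}(\Phi(0))$. ∎

We can now state the main result.

**Theorem 4.1.** *For any linear quantum plant, port space $U$, and subspaces $P,W\subset V$, the following are equivalent.*

*(i) A general controller separates $P$ from $W$, in the sense of (4).*

*(ii) A linear Hamiltonian controller with at most $2n-\dim\mathcal S(P)-\dim\mathcal S(W)$ modes separates $P$ from $W$.*

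*(iii) There is a splitting form on $\mathcal S(P+W)$.*

*In particular, with $W$ chosen as in Lemma 2.1, condition (iii) decides each goal in Definition 2.2.*

*Proof:* Lemma 4.4 gives (i) ⇒ (iii), and Lemma 4.3 gives (iii) ⇒ (ii). A Hamiltonian controller is a general controller on the polynomial algebra of the closed-loop variables, so (ii) ⇒ (i). The last assertion follows from Lemma 2.1, since $W_c=0$ in (ii). ∎

To obtain an isolated DFS, only the domain of the form has to change.

**Theorem 4.2.** *A linear controller placing $P$ in an isolated DFS exists if and only if there is a real $2n\times2n$ matrix $E$ such that*

$$E^\sharp=E,\quad (I-E)\mathcal S(P)=0,\quad E\mathcal S(W_0)=0,\quad(FE-EF)Z\subset U.\tag{13}$$

*The controller can then be chosen Hamiltonian, with at most $2n-\dim\mathcal S(P)-\dim\mathcal S(W_0)$ modes.*

*Proof:* Eq. (13) says that $\theta=\omega(E\cdot,\cdot)$ is a splitting form on $V$ for $W=W_0$. Sufficiency follows from Lemma 4.3.

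Conversely, let $N\supset P$ be an isolated DFS. Let $\alpha:V\to N$ be the restriction of the projection along $N^\omega$, and put $\theta=\omega(\alpha\cdot,\alpha\cdot)$. By (3), the subspaces $N\cap V\supset P$ and $N^\omega\cap V\supset W_0$ are conditioned invariant. This gives (7) and (8). Eq. (9) follows from $\hat F\alpha z=\alpha Fz$. ∎

### B. Synthesis with closed-loop stability

Call a linear closed loop *bounded* if, with vacuum inputs and any initial state with finite second moments, all second moments remain bounded for $t\ge0$.

**Lemma 4.5.** *A linear closed loop is bounded if and only if it has an isolated DFS $N$, possibly zero, such that $\hat A\triangleq\hat F+\hat D$ is oscillatory on $N$ and Hurwitz on $N^\omega$. In that case $N$ contains every noise-free variable.*

*Proof:* By (1), the second moment of $\boldsymbol x(v)$ at time $t$ is
$$\langle\boldsymbol x(e^{t\hat A}v)^2\rangle_0+\frac12\int_0^t\sum_j\big[\omega(e^{\tau\hat A}v,c_j)^2+\omega(e^{\tau\hat A}v,d_j)^2\big]d\tau,$$
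where the sum includes the controller's channels. This proves sufficiency.

Suppose that the loop is bounded. Then $e^{t\hat A}$ is bounded for $t\ge0$. Hence $\hat V=N\oplus R$, with $\hat A$ oscillatory on $N$ and Hurwitz on $R$. For $v\in N$, the integrand is a nonnegative almost periodic function with finite integral, so it vanishes. Thus $N$ is noise-free.

On the invariant subspace of all noise-free variables, $\hat A=\hat F=-\hat A^\sharp$. Neither $\hat A$ nor $\hat A^\sharp$ has eigenvalues with positive real part. The spectrum on this subspace is therefore imaginary, and the subspace equals $N$.

Finally, for $v\in N$ and $y\in R$,
$$\omega(v,y)=\omega(e^{-t\hat A^\sharp}v,e^{t\hat A}y)=\omega(e^{t\hat A}v,e^{t\hat A}y)\longrightarrow0.$$
Hence $R=N^\omega$, and $N$ is symplectic. ∎

Some dynamics cannot be changed by feedback. Let $\mathcal K$ be conditioned invariant for $B$. Then $z+\mathcal K\mapsto Bz+\mathcal K$ is a well-defined map from $(Z+\mathcal K)/\mathcal K$ to $V/\mathcal K$. Its *fixed part* $B_{\mathcal K}$ is its restriction to the largest subspace of its domain that it maps into itself.

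Put $A_\pm=D\pm F$, so that $A_+^\sharp=A_-$. We define two subspaces by repeating the following operations until nothing changes.

- **The subspace $\mathcal S_{\rm osc}$.** Start from $\mathcal K=W_0$. Replace $\mathcal K$ by $\mathcal S(\mathcal K)$, and then by the preimage in $V$ of $\mathrm{Im}(\chi(F_{\mathcal K}))$. Here $\chi$ is the monic polynomial whose roots are the distinct eigenvalues of $F_{\mathcal K}$ on the imaginary axis, each taken once.

- **The subspace $\mathcal S_{\rm st}$.** Start from $\mathcal K=P$. Enlarge $\mathcal K$ to the smallest subspace conditioned invariant for both $A_+$ and $A_-$. Then add the preimages of the spectral subspaces of $(A_\pm)_{\mathcal K}$ for the closed right half-plane.

Each procedure has at most $2n$ strict enlargements. For $\mathcal K=\mathcal S_{\rm osc}$, the fixed part of $F$ is oscillatory. For $\mathcal K=\mathcal S_{\rm st}$, the fixed parts of $A_\pm$ are Hurwitz. The next two lemmas show that fixed parts are the only further obstacle.

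**Lemma 4.6.** *Assume the hypotheses of Lemma 4.2, with $\mathcal S=V$ and $F_{\mathcal K}$ oscillatory. Then (10) can be satisfied with $\alpha\mathcal K=0$ and an oscillatory Hamiltonian operator $F_N$, on a possibly larger symplectic space $N$.*

*Proof:* Let $Y=V/\mathcal K$. Let $X$ be the image of $Z$ in $Y$, and let $f:X\to Y$ be induced by $F$. Let $\mathsf M$ be the quotient of the $\mathbb R[s]$-module $Y[s]$ by the submodule generated by the elements $sx-fx$, $x\in X$.

If $Y=X\oplus Y'$, comparison of leading coefficients gives
$$\mathsf M=Y\oplus sY'\oplus s^2Y'\oplus\cdots$$
as a vector space. For $u\in\mathsf M$ outside $X$, the degrees of $s^ku$ in this decomposition strictly increase. The torsion submodule is therefore an $f$-invariant subspace of $X$. It is annihilated by the minimal polynomial $\chi_0$ of $F_{\mathcal K}$. This polynomial has simple imaginary roots, so $\chi_0(-s)=\pm\chi_0(s)$.

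Lemma 4.2 embeds $Y$ in a symplectic space $N_0$, with a Hamiltonian operator $F_0$ extending $f$. Pull back $\omega$ along the map $\mathsf M\to N_0$ given by $s^ky\mapsto F_0^ky$. This gives a bilinear form $b_0$ on $\mathsf M$ that extends $\theta$ and satisfies

$$b_0(su,u')=-b_0(u,su').\tag{14}$$

Forms satisfying (14) are exactly the real-linear functionals on
$$\mathsf T=\mathsf M\otimes_{\mathbb R[s]}\overline{\mathsf M},$$
where $\overline{\mathsf M}$ is $\mathsf M$ with $s$ acting as $-s$. The module $\mathsf T$ is the direct sum of a finitely generated free module and a module annihilated by $\chi_0$.

The image of $Y\otimes Y$ in $\mathsf T$ is finite-dimensional, so its free components have bounded degree. Choose a real multiple $\chi$ of $\chi_0$, with simple imaginary roots and degree above this bound. Then $\chi\mathsf T$ meets that image only in zero. Hence some functional agrees with $b_0$ on the image and vanishes on $\chi\mathsf T$.

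This functional defines a bilinear form $b$ on the finite-dimensional space $\hat Y=\mathsf M/\chi\mathsf M$. It satisfies (14) and pulls back to $\theta$ on $Y$. Multiplication by $s$ is an oscillatory operator $T$ on $\hat Y$. Give $N=\hat Y^*\oplus\hat Y$ the form $\xi(y')-\xi'(y)$, and set
$$F_N=(-T^*)\oplus T,\qquad\alpha v=\big(\tfrac12b(\bar v,\cdot),\ \bar v\big),$$
where $T^*$ is the dual map and $\bar v$ is the image of $v$ in $\hat Y$. Then $F_N$ is Hamiltonian and oscillatory. The first equation in (10) holds because $\theta$ is alternating, and the second follows from (14). ∎

**Lemma 4.7.** *Let $\mathcal K$ be conditioned invariant for $A_+$ and $A_-$, with both fixed parts Hurwitz. Let $\rho$ be an alternating form on $V$ with $\rho(\mathcal K,V)=0$ and*

$$\rho(A_+z,z')=\rho(z,A_-z'),\qquad z,z'\in Z.\tag{15}$$

*Then there are a symplectic space $R$, a Hurwitz operator $T$ on $R$, and a linear map $\beta:V\to R$ with $\beta\mathcal K=0$, such that*

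$$\omega(\beta\cdot,\beta\cdot)=\rho,\qquad T\beta z=\beta A_+z,\qquad T^\sharp\beta z=\beta A_-z\quad(z\in Z).\tag{16}$$

*Proof:* Embed $(V/\mathcal K,\rho)$ in a symplectic space $R_0$. Let $\beta:V\to R_0$ be the resulting map, and put $X=\beta Z$. Prescribe a bilinear form on $X\times R_0$ and on $R_0\times X$ by
$$(\beta z,y)\mapsto\omega(\beta A_+z,y),\qquad(y,\beta z)\mapsto\omega(y,\beta A_-z).$$
These rules are well defined by conditioned invariance, and they agree on $X\times X$ by (15). Extend them to a bilinear form $\omega(T_0\cdot,\cdot)$ on $R_0$. Then $T_0$ satisfies (16).

The restrictions of $T_0$ and $T_0^\sharp$ to their largest invariant subspaces inside $X$ are the two fixed parts, which are Hurwitz. Thus $T_0$ is detectable from the quotient map $R_0\to R_0/X$, and stabilizable with input space $X^\omega$. Choose operators $K,L$ on $R_0$ with $\mathrm{Im}(K)\subset X^\omega$ and $LX=0$, such that $T_0+K$ and $T_0+L$ are Hurwitz. On the symplectic direct sum $R=R_0\oplus R_0$, put
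$$T=\begin{bmatrix}T_0&K\\-L&T_0+K+L\end{bmatrix}.$$
Its spectrum is the union of those of $T_0+K$ and $T_0+L$. For $x\in X$, we have $T(x,0)=(T_0x,0)$ and $T^\sharp(x,0)=(T_0^\sharp x,0)$. Hence (16) holds, with $\beta$ mapping into the first summand. ∎

**Theorem 4.3.** *A linear controller, with additional vacuum channels allowed, can make $P$ noise-free and the closed loop bounded if and only if there is a real matrix $E$ such that*

$$E^\sharp=E,\quad(I-E)\mathcal S_{\rm st}=0,\quad E\mathcal S_{\rm osc}=0,\quad(FE-EF)Z\subset U.\tag{17}$$

*Proof:* *Necessity.* Write $\hat V=N\oplus R$ as in Lemma 4.5, and let $\alpha,\beta$ be the two projections restricted to $V$. Then $\alpha W_0=0$ and $\beta P=0$. On $Z$ we have $\hat F=F$ and $\hat D=D$. Therefore
$$\alpha Fz=\hat F\alpha z,\qquad\beta A_+z=\hat A\beta z,\qquad\beta A_-z=\hat A^\sharp\beta z.$$
In particular, $\mathrm{Ker}(\alpha)$ is conditioned invariant for $F$, and $\mathrm{Ker}(\beta)$ is conditioned invariant for $A_\pm$.

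Suppose that $\alpha$ annihilates a conditioned invariant subspace $\mathcal K$. It then intertwines $F_{\mathcal K}$ with the oscillatory operator $\hat F|_N$. On the image, $\hat F$ is diagonalizable, and its eigenvalues are imaginary eigenvalues of $F_{\mathcal K}$. Thus $\alpha$ annihilates $\mathrm{Im}(\chi(F_{\mathcal K}))$. By induction, $\alpha\mathcal S_{\rm osc}=0$.

Similarly, $\hat A$ and $\hat A^\sharp$ are Hurwitz on $R$. At each stage $\beta$ therefore annihilates the closed right half-plane spectral subspaces of $(A_\pm)_{\mathcal K}$. Hence $\beta\mathcal S_{\rm st}=0$. The matrix defined by $\omega(E\cdot,\cdot)=\omega(\alpha\cdot,\alpha\cdot)$ satisfies (17).

*Sufficiency.* Put $\theta=\omega(E\cdot,\cdot)$ and $\rho=\omega-\theta$. Apply Lemma 4.6 to $\theta$ and $\mathcal S_{\rm osc}$, obtaining $(N,F_N,\alpha)$.

Since $\mathrm{Im}(D)\subset W_0$ and $\theta(W_0,V)=0$, we have $\rho(Dv,v')=\rho(v,Dv')$. Together with (9), this gives (15). Apply Lemma 4.7 to $\rho$ and $\mathcal S_{\rm st}$, obtaining $(R,T,\beta)$.

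The map $(\alpha,\beta)$ embeds $V$ symplectically in $\hat V=N\oplus R$, with $P\subset N$ and $W_0\subset R$. Define
$$\hat A=F_N\oplus T,\qquad\hat F=\tfrac12(\hat A-\hat A^\sharp),\qquad\hat D=\tfrac12(\hat A+\hat A^\sharp).$$
By (10), (16) and $\alpha D=0$, we have $\hat A=A_+$ and $\hat A^\sharp=A_-$ on $Z$. Thus (3) holds, and $\hat D=D$ on $Z$.

Extend $D$ to $\hat V$ by formula (2). The operator $D_c=\hat D-D$ satisfies $D_c^\sharp=D_c$ and vanishes on $Z$ and on $N$. Its range therefore lies in $(U\oplus V_c)\cap R$. By the observation after (2), $D_c$ is produced by admissible controller channels whose coupling vectors lie in $R$. Hence $N$ is an isolated DFS, and the closed loop is bounded by Lemma 4.5. ∎

### C. Some special cases

For goals (b) and (c) we have $P\subset W$. Physical realizability then imposes no further condition.

**Corollary 4.1.** *If $P\subset W$, a linear Hamiltonian controller separating $P$ from $W$ exists if and only if the classical condition (6) holds. Thus, when stability is not required, (6) is necessary and sufficient for a noise-free QMFS and for ideal BAE.*

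*Proof:* Here $\mathcal S(P+W)=\mathcal S(W)$, so (8) forces $\theta=0$. Eq. (9) is then automatic, and (7) becomes (6). ∎

One may also ask for protected variables that are shared between the plant and the controller, as in [4], [7], [8].

**Proposition 4.1.** *For every linear controller, the plant component of each noise-free variable lies in $\mathcal S(W_0)^\omega$. Some Hamiltonian controller has an isolated DFS whose plant components fill this subspace.*

*Proof:* The projection of a subspace $N\subset\hat V$ to $V$ is the symplectic complement in $V$ of $N^\omega\cap V$. If $N$ is the space of all noise-free variables, then $N^\omega\cap V$ is conditioned invariant and contains $W_0$. This gives the inclusion.

For equality, apply Lemma 4.3 with $P=0$, $W=W_0$, $\mathcal S=V$ and $\theta=0$. In that construction, $N^\omega\cap V=\mathrm{Ker}(\alpha)=\mathcal S(W_0)$. ∎

Searching for a protected variable that lies entirely in the plant is much harder.

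**Proposition 4.2.** *Given a plant and a port space with rational data, it is NP-hard to decide whether some nonzero $p\in V$ can be made noise-free.*

*Proof:* We reduce from SUBSET SUM [21], which asks whether some subset of given positive integers $a_1,\dots,a_k$ has a given sum $t>0$. We may assume $\sum_ja_j\ne t$. Let
$$G=\mathrm{diag}(t/a_1,\dots,t/a_k)-\mathbf1\mathbf1^\top,$$
where $\mathbf 1$ is the all-ones vector. For a nonempty index set $J$,
$$\det G_{JJ}=\Big(1-\sum_{j\in J}a_j/t\Big)\prod_{j\in J}(t/a_j).$$
In particular, $\sigma(y,y')=\mathrm{Im}(y^\dagger Gy')$ is a symplectic form on the real space $Y=\mathbb C^k$.

Let $V=Y\oplus Y$, with $\omega=\sigma\oplus(-\sigma)$. Put $W_0=0\oplus Y$ and $U=Z=\{(y,y):y\in Y\}$. With $B=\mathrm{diag}(1+\imath,\dots,k+\imath)$, define the Hamiltonian operator
$$F(y,y)=(By,By),\qquad F(y,-y)=(-B^\sharp y,B^\sharp y).$$
A rational change of basis, computable in polynomial time, puts $\omega$ in standard form.

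A noise-free $p$ must lie in $W_0^\omega$, so $p=(y,0)$. Let $J$ be the support of $y$. The eigenvalues $j\pm\imath$ of the real operator $B$ are distinct. Hence
$$\mathcal S(\mathbb Rp)=\mathbb Rp,\qquad\mathcal S(W_0)=W_0,\qquad\mathcal S(\mathbb Rp+W_0)=\mathbb C^J\oplus Y.$$
A splitting form descends to $\mathbb C^J$ and satisfies $\theta(B\cdot,\cdot)+\theta(\cdot,B\cdot)=0$. All eigenvalues of $B$ have positive real part, so $\theta=0$. Eq. (7) then reads $G_{JJ}y_J=0$.

By Theorem 4.1, some nonzero $p$ can be protected exactly when a principal submatrix of $G$ is singular. (Given a null vector, restrict $J$ to its support.) This happens exactly when some subset has sum $t$. ∎

## V. Applications

**Example 5.1.** Consider three modes with $\boldsymbol H=\boldsymbol a^\dagger\Omega\boldsymbol a$ and $\boldsymbol L=\sqrt\kappa\,\boldsymbol a_2$, where
$$\Omega=\begin{bmatrix}\Delta&\imath g_0&g_1\\-\imath g_0&0&g_2\\g_1&g_2&0\end{bmatrix}.$$
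All parameters are real, $\kappa>0$, and $g_1g_2\ne0$. We wish to protect $\boldsymbol a_1$ through the port $\boldsymbol a_1-\boldsymbol a_2$. Thus
$$P=\mathbb Ce_1,\qquad W_0=\mathbb Ce_2,\qquad Z=\mathrm{span}_{\mathbb C}\{e_1+e_2,e_3\}.$$
Since $\mathcal S(P)=P$ and $\mathcal S(W_0)=W_0$, the classical condition (6) always holds.

*Case 1: $g_0\ne0$.* Take $z=e_1+e_2$ and $z'=\imath z$. Eqs. (7) and (8) force
$$\theta(Fz,z')+\theta(z,Fz')=\omega(Fz,\imath e_1)+\omega(e_1,Fz')=-2g_0.$$
This contradicts (9). No general controller can protect $\boldsymbol a_1$.

*Case 2: $g_0=0$.* Let $\tilde{\boldsymbol a}=\boldsymbol a_4$ if $g_1g_2>0$, and let $\tilde{\boldsymbol a}=\boldsymbol a_4^*$ otherwise. With $\mu=\sqrt{|g_1g_2|}$, take
$$\boldsymbol H_c=\mu\big[(\boldsymbol a_1-\boldsymbol a_2)^*\tilde{\boldsymbol a}+\tilde{\boldsymbol a}^*(\boldsymbol a_1-\boldsymbol a_2)\big].$$
Put $\boldsymbol r_1=g_1\boldsymbol a_3+\mu\tilde{\boldsymbol a}$ and $\boldsymbol r_2=g_2\boldsymbol a_3-\mu\tilde{\boldsymbol a}$. With input field $\boldsymbol b$, the closed loop satisfies
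$$\begin{aligned}\dot{\boldsymbol a}_1&=-\imath(\Delta\boldsymbol a_1+\boldsymbol r_1),&\dot{\boldsymbol r}_1&=-\imath g_1(g_1+g_2)\boldsymbol a_1,\\ \dot{\boldsymbol a}_2&=-\tfrac\kappa2\boldsymbol a_2-\imath\boldsymbol r_2-\sqrt\kappa\,\boldsymbol b,&\dot{\boldsymbol r}_2&=-\imath g_2(g_1+g_2)\boldsymbol a_2.\end{aligned}$$
Hence $\boldsymbol a_1$ is noise-free.

Eq. (13) reduces to $E=\mathrm{diag}(1,0,\eta)$ with $(g_1+g_2)\eta=g_1$. An isolated DFS containing $\boldsymbol a_1$ is therefore attainable exactly when $g_1+g_2\neq0$. In (5), the matrix $E_1$ obeys the same equations and also requires $0\le\eta\le1$. A passive controller therefore exists exactly when $g_1g_2>0$.

For $(\Delta,g_1,g_2)=(3,-1,2)$, the first pair of equations has the real frequencies $(3\pm\sqrt5)/2$. The second pair has characteristic polynomial $s^2+\kappa s/2+2$. This passive plant thus admits protection with a bounded closed loop, but no passive controller protects it.

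**Example 5.2.** Consider the opto-mechanical sensor of [11], with
$$\boldsymbol H=\tfrac{\nu}{2}(\boldsymbol q_1^2+\boldsymbol p_1^2)-g\boldsymbol q_1\boldsymbol q_2,\qquad\nu g\neq0.$$
It has one channel, whose measured output carries the cavity quadrature $\boldsymbol p_2$. Identifying vectors with variables, goal (c) has $P=W=\mathrm{span}\{\boldsymbol p_2\}$. Moreover, $F\boldsymbol p_2=g\boldsymbol q_1$ and $F\boldsymbol q_1=\nu\boldsymbol p_1$.

If $U\subset\mathrm{span}\{\boldsymbol q_1,\boldsymbol p_2\}$, then $\mathcal S(P)$ contains both $\boldsymbol q_1$ and $\boldsymbol p_1$, and (6) fails. Otherwise, $\mathcal S(P)\subset\mathrm{span}\{\boldsymbol q_1,\boldsymbol p_2\}$, and (6) holds. By Corollary 4.1, ideal BAE is attainable exactly when $U\not\subset\mathrm{span}\{\boldsymbol q_1,\boldsymbol p_2\}$.

In particular, no general controller coupled only to the mirror position can satisfy (4). For $U=\mathrm{span}\{\boldsymbol q_2\}$, one solution is the negative-mass oscillator of [5],
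$$\boldsymbol H_c=-\tfrac{\nu}{2}(\boldsymbol q_3^2+\boldsymbol p_3^2)-g\boldsymbol q_2\boldsymbol q_3.$$

## VI. Conclusion

For a linear quantum plant with fixed environment couplings and given ports, we have reduced the exact synthesis of prescribed noise-free variables, QMFSs and ideal BAE measurements to linear equations. Their solutions split the commutation relations, and each solution yields a coherent controller. Within the algebraic model of Definition 2.3, nonlinearity and time dependence do not enlarge the set of solvable problems. For linear controllers, we have also characterized isolated DFSs, protection with bounded second moments, and passive protection.

The BAE result concerns exact cancellation of noise. It does not guarantee a Hurwitz closed loop or a prescribed response to an external signal. Those requirements, and the least possible number of controller modes, are not settled here.
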